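# How Much Momentum Can Federated Learning with Accelerated Client Gradient Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedACG broadcasts a model shifted along the server's momentum and pulls each client toward that model with a quadratic penalty. Its published guarantee requires very short local training and does not use the penalty. We determine, up to absolute constants, how large the momentum $\lambda$ can be when local steps have their standard size. Suppose that $S$ clients per round take $K\ge2$ gradient steps of size $\eta$ with penalty weight $\beta$, and put $\sigma=(1-\eta\beta)^K$. FedACG converges on all smooth convex losses with a common minimizer if and only if

$$1-\lambda\ \gtrsim\ \frac1S+\sigma^{4/3}.$$

The exponent $4/3$ is attained by an explicit periodic orbit under full participation. When $\sigma\le1/2$, optimally tuned FedACG needs $\Theta(\sqrt\kappa+\kappa/S+\sigma^{4/3}\kappa)$ rounds per digit of accuracy at condition number $\kappa$. Without the lookahead, the same method needs $\Theta(\kappa)$.

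## 1. Introduction

Federated learning saves communication by letting a small cohort of clients take many steps between aggregations [12]. Kim, Kim and Han [7] proposed FedACG to speed this up without client memory or extra messages. The server sends one vector, its model plus a momentum step. Clients use this vector both as their starting point and as the center of a penalty. In their experiments the method beats ordinary server momentum (FedAvgM), and the penalty helps in combination with the lookahead but not on its own.

Their theorem does not reach this regime. It assumes $\eta KL\le(1-\lambda)^2/128$ or less, where $L$ is the smoothness constant. At the reported values $\lambda=0.85$, $K=50$ and $\eta=0.1$, this forces $L<4\cdot10^{-5}$. The penalty does not enter the proof.

We therefore ask: *with full-size local steps, how much momentum can a given cohort size, penalty and amount of local work support?* We answer this for convex losses and exact local gradients.

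- We prove that the threshold for $1-\lambda$ has order $1/S+\sigma^{4/3}$. No similarity between the clients' gradients or Hessians is assumed.
- We construct two convex clients with a common minimizer on which FedACG, started with zero momentum, cycles forever. This shows that $4/3$ cannot be increased.
- We determine the order of the optimal linear rate of FedACG and separate it from that of FedAvgM.

Section 2 covers earlier work, Section 3 states the theorems, and Section 4 describes the hard instances. Section 5 concludes. Full proofs are in Appendices A and B.

## 2. Related Work

FedProx [11] introduced the local penalty, and FedAvgM [5] introduced server momentum. FedExProx [9, 1] views proximal clients as gradient oracles for their Moreau envelopes and studies a large server step under a common minimizer. We adopt this viewpoint. Li and Richtárik [10] allow inexact local solutions, under a condition that reads $\sigma^2\lesssim\mu/L$ in our notation for a $\mu$-strongly convex objective. Their method has no momentum. With exact local solutions, the method of Woodworth and Srebro [16], applied to the envelopes, needs $O(\sqrt\kappa+\kappa/S)$ rounds per digit. Our contribution is the sharp cost of finite local training in FedACG itself.

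Khaled et al. [6] analyze outer Nesterov momentum for identically distributed clients. Sharma et al. [14] give an exact mean-square stability criterion for random quadratics. It already exhibits the product $S(1-\lambda)$, so the obstruction behind our term $1/S$ is known. Quadratics cannot produce our second term, because with exact local gradients their client updates are gradient fields. Charles and Rush [2] showed that this fails for general losses and gave a non-convex example of circular behavior.

Relative-error proximal methods [15, 13] and inexact-oracle analyses [3] treat an approximate step as an approximate subgradient. The case $j=0$ of our Lemma 1 is an inequality of this kind. Used directly, it gives the condition $1-\lambda\gtrsim1/S+\sigma$, which we show is not sharp. Our improvement compares the current iterate with a much older one, a device familiar from integral quadratic constraints [8].

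Cycles of the heavy-ball method appear in [8]. Orbits on roots of unity, realized by polygonal functions, are due to Goujaud, Taylor and Dieuleveut [4], and our FedAvgM example adapts theirs. Our FedACG example needs a different mechanism, since FedACG converges on identical clients for every $\lambda<1$.

## 3. The Momentum Limit of FedACG

### 3.1. Preliminaries

**Problem setup.** Fix integers $S\ge1$ and $K\ge2$, and numbers $\eta,\beta>0$ with $\eta\beta\le1/2$. Put

$$L=\frac1\eta-\beta,\qquad r=1-\eta\beta,\qquad \sigma=r^K,\qquad \chi=\frac1S+\sigma^{4/3}.$$

Thus $\eta=1/(L+\beta)$ is the standard step size for a penalized $L$-smooth loss.

A *problem* consists of $N\ge S$ convex $L$-smooth functions $f_i:\mathbb R^d\to\mathbb R$ with $\min f_i=0$, and an initial point $\theta_0$. We write

$$F=\frac1N\sum_i f_i,\qquad E_i(x)=\min_y\Big\{\frac{f_i(y)}\beta+\frac12\|y-x\|^2\Big\},\qquad E=\frac1N\sum_iE_i .$$

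The two objectives are comparable: $\beta E\le F\le(L+\beta)E$ (Appendix A.1).

The problem is *consistent* if $X=\{F=0\}$ is nonempty. It has *condition number at most $\kappa$* if, in addition, $E(x)\ge\operatorname{dist}(x,X)^2/(2\kappa)$ for all $x$. For $\mu$-strongly convex clients one can take $\kappa=1+\beta/\mu$.

**FedACG algorithm.** On receiving $x$, client $i$ computes

$$y_0=x,\qquad y_{k+1}=y_k-\eta\big(\nabla f_i(y_k)+\beta(y_k-x)\big),\qquad g_i(x)=x-y_K. \tag{1}$$

The server starts with $m_0=0$ and iterates

$$\Phi_t=\theta_t+\lambda m_t,\quad G_t=\frac1S\sum_{i\in S_t}g_i(\Phi_t),\quad m_{t+1}=\lambda m_t-G_t,\quad \theta_{t+1}=\theta_t+m_{t+1}. \tag{2}$$

Here $\lambda\in[0,1)$, and the cohorts $S_t$ are independent uniform subsets of size $S$. By *FedAvgM* we mean the same recursion with $\Phi_t=\theta_t$, so that only the lookahead is removed.

### 3.2. The threshold

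Call $\lambda$ *safe* if FedACG satisfies $\mathbb EF(\theta_t)\to0$ on every consistent problem.

**Theorem 1 (Momentum threshold).** *There are absolute constants $0<c<C$ such that the following hold.*

*(a) If $1-\lambda\ge C\chi$, then $\lambda$ is safe. Moreover, on every problem, consistent or not, and for all $u$ and $T$,*

$$\frac1T\sum_{t<T}\mathbb EE(\Phi_t)\le O\Big(\frac{(1-\lambda)\|\theta_0-u\|^2}{T}+\frac{E(\theta_0)}{(1-\lambda)T}+\frac{F(u)}\beta\Big).$$

*(b) If $1-\lambda\le c\chi$, then $\lambda$ is not safe. Convergence fails on a consistent problem of dimension at most six and condition number $O(1/\chi)$.*

*(c) With explicit constants, every $\lambda<(1-\sigma)S/(S+2)$ is safe, and no $\lambda>1-r/(2S)$ is safe.*

All $O(\cdot)$ and $\Theta(\cdot)$ in this paper hide absolute constants only.

### 3.3. Discussion

**Cohort size and local work.** Neither resource can replace the other. A weak penalty, with $\eta\beta K=O(1)$, keeps the safe momentum bounded away from one even under full participation. Conversely, local work stops improving the order of the threshold once $K\log(1/r)$ reaches $\frac34\log S$.

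**The origin of the exponent.** Informally, split a client's update after the first third of its steps. The late part is a subgradient of $E$ up to relative error $\sigma^{4/3}$. The early part has relative error $\sigma^{1/3}$ and weight $\sigma^{2/3}$, so it costs $\sigma$ if charged in every round. Comparing broadcasts that are $J$ rounds apart lowers this cost to $\sigma/J$, but adds $(J\sigma)^2$ for the bending of the server's path. The two costs balance at $J=\sigma^{-1/3}$.

**Comparison with FedAvgM.** With the lookahead, every $\lambda<1$ becomes safe for large enough $S$ and $K$. Without it, convergence can fail at every $\lambda\ge0.95$, whatever $S$, $K$ and $\beta$ are (Proposition 3).

### 3.4. Convergence rate of FedACG

Define the best guaranteed linear rate by

$$\Gamma(\kappa)=\sup_{\lambda\in[0,1)}\ \inf\Big(1-\limsup_{t\to\infty}\big(\mathbb EF(\theta_t)\big)^{1/t}\Big),$$

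where the infimum is over consistent problems with condition number at most $\kappa$.

**Theorem 2 (Optimally tuned rate).** *Let $\sigma\le1/2$ and $\kappa\ge2$. For FedACG,*

$$\frac1{\Gamma(\kappa)}=\Theta\Big(\sqrt\kappa+\frac\kappa S+\sigma^{4/3}\kappa\Big).$$

*For FedAvgM, $1/\Gamma(\kappa)=\Theta(\kappa)$.*

FedACG therefore reaches the accelerated order $\sqrt\kappa$ exactly when $S\gtrsim\sqrt\kappa$ and $\sigma\lesssim\kappa^{-3/8}$.

## 4. Hard Instances

In each statement below, the problem is consistent, the method starts with $m_0=0$, and "fails" means $\mathbb EF(\theta_t)\not\to0$.

**Low participation.** Momentum amplifies the update of a rarely sampled client.

**Proposition 1.** *If $N\ge S$ and $1-\lambda\le r/(2S)-3r/N$, then FedACG fails on a one-dimensional quadratic problem with $N$ clients and condition number $N/r$.*

**Limited local work.** Early local steps can supply a tangential force that keeps the server in orbit.

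**Proposition 2.** *There is an absolute $c_1>0$ such that, if $S\ge2$ and $1-\lambda\le c_1\sigma^{4/3}$, then FedACG fails on a problem with $N=S$, dimension six and condition number $O(\sigma^{-4/3})$.*

**No lookahead.** Here no heterogeneity is needed.

**Proposition 3.** *If $\lambda\ge0.95$, then FedAvgM fails on a problem with identical clients, dimension three and condition number $O(1)$.*

## 5. Conclusion

The momentum that FedACG can carry is governed by $1/S+(1-\eta\beta)^{4K/3}$, and the same quantity determines its optimal rate. The lookahead, the penalty and a large cohort are each necessary for full acceleration.

These are worst-case results for convex losses, exact local gradients, constant momentum and a unit server step. The lower bounds use the full smoothness that $\eta$ admits. The constants $c$ and $C$ are not optimized, and we make no claim about the thresholds for neural networks.

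## References

1. W. Anyszka, K. Gruntkowska, A. Tyurin, P. Richtárik. Tighter performance theory of FedExProx. arXiv:2410.15368.
2. Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973.
3. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
4. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
5. T.-M. H. Hsu, H. Qi, M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335.
6. A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD: learning rates, momentum, and acceleration. arXiv:2509.10439.
7. G. Kim, J. Kim, B. Han. Communication-efficient federated learning with accelerated client gradient. *CVPR*, 2024. arXiv:2201.03172.
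8. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
9. H. Li, K. Acharya, P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766.
10. H. Li, P. Richtárik. On the convergence of FedProx with extrapolation and inexact prox. arXiv:2410.01410.
11. T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.
12. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
13. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.
14. N. Sharma, L. Gomezjurado Gonzalez, G. Talluri, S. Chandar, H. Naganuma. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
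15. M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.
16. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. *NeurIPS*, 2021.

---

## A. Convergence of FedACG

### A.1. Preliminary lemmas

Taking $y=x$ in the definition of $E_i$ gives $\beta E\le F$. Conversely, smoothness and $\|\nabla f_i\|^2\le2Lf_i$ give

$$f_i(x)\le\Big(\sqrt{f_i(y)}+\sqrt{L/2}\,\|x-y\|\Big)^2\le(L+\beta)\Big(\frac{f_i(y)}\beta+\frac12\|x-y\|^2\Big),$$

so $F\le(L+\beta)E$. Since $\theta_t=(\Phi_t+\lambda\theta_{t-1})/(1+\lambda)$, convexity yields

$$F(\theta_t)\le(L+\beta)E(\Phi_t)+\tfrac12F(\theta_{t-1}). \tag{3}$$

For a fixed client and broadcast $x$, write $g^k=x-y_k$.

**Lemma 1 (a window of local steps).** *Let $0\le j<k\le K$ and $\rho=r^{k-j}$. For every $u$,*

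$$\frac{1-\rho}\beta\big(f_i(y_k)-f_i(u)\big)\le\langle g^k-\rho g^j,\,y_k-u\rangle+\frac\rho2\|g^k-g^j\|^2 .$$

*Proof.* The function $\psi=f_i+\frac\beta2\|\cdot-x\|^2$ is $\beta$-strongly convex and $1/\eta$-smooth. Hence $\psi(y_l)$ is nonincreasing and

$$2\eta\big(\psi(y_{l+1})-\psi(u)\big)\le r\|y_l-u\|^2-\|y_{l+1}-u\|^2 .$$

Multiplying by $r^{k-1-l}$ and summing over $j\le l<k$ gives

$$\frac{2(1-\rho)}\beta\big(\psi(y_k)-\psi(u)\big)\le\rho\|y_j-u\|^2-\|y_k-u\|^2 .$$

Substitute $x-u=(y_k-u)+g^k$ and $y_j-u=(y_k-u)+(g^k-g^j)$. The terms in $\|y_k-u\|^2$ cancel, leaving the claim. ∎

**Lemma 2 (approximate gradients).** *Suppose also that $\rho\le1/2$. Let $v=v^{j,k}(x)$ be the average of $(g^k-\rho g^j)/(1-\rho)$ over all $N$ clients. Then $\|v-\nabla E(x)\|^2\le32r^{2k}E(x)$, and for every $x'$,*

$$\langle v,x-x'\rangle\ge E(x)-E(x')+\tfrac12\|v-\nabla E(x')\|^2-16r^{j+k}E(x).$$

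*Proof.* By Jensen's inequality it suffices to treat one client. Put $p=\nabla E_i(x)$ and $p'=\nabla E_i(x')$. The minimizer of $\psi$ is $x-p$, so $\|p\|^2\le2E_i(x)$. Each local step contracts by the factor $r$, so $\|g^l-p\|\le r^l\|p\|$. Therefore $\|v-p\|\le4r^k\|p\|$, which proves the first claim, and $\|g^k-g^j\|\le2r^j\|p\|$.

Let $u=x'-p'$. Then $E_i(x')=f_i(u)/\beta+\frac12\|p'\|^2$, while $E_i(x)\le f_i(y_k)/\beta+\frac12\|g^k\|^2$. Lemma 1 gives

$$E_i(x)-E_i(x')\le\langle v,x-x'\rangle-\tfrac12\|v-p'\|^2+\tfrac12\|v-g^k\|^2+\frac{\rho\|g^k-g^j\|^2}{2(1-\rho)} .$$

Since $v-g^k=\rho(g^k-g^j)/(1-\rho)$, the last two terms sum to

$$\frac{\rho\|g^k-g^j\|^2}{2(1-\rho)^2}\le16r^{j+k}E_i(x).\qquad∎$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$. For every client, sampled or not, put $g_{i,t}=g_i(\Phi_t)$. Define

$$g_t=\frac1N\sum_ig_{i,t},\qquad Q_t=\frac1N\sum_i\|g_{i,t}\|^2,\qquad H_t=\frac{1-\sigma}{\beta N}\sum_if_i(\Phi_t-g_{i,t})+\frac{Q_t}2,$$

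$$E_t=E(\Phi_t),\qquad \xi_t=G_t-g_t,\qquad D_t=\tfrac12\mathbb E_t\|G_t\|^2-\langle g_t,\lambda m_t\rangle .$$

Uniform sampling gives $\mathbb E_t\xi_t=0$, $\mathbb E_t\|\xi_t\|^2\le Q_t/S$ and $\mathbb E_t\|G_t\|^2\le Q_t$. The contraction above gives $Q_t\le8E_t$. As in [7], we use $z_t=\theta_t+\frac\lambda{1-\lambda}m_t$.

**Lemma 3 (one round).** *For every $u$ determined before round $t$,*

$$2D_t=\mathbb E_t\|m_{t+1}\|^2-\lambda^2\|m_t\|^2, \tag{4}$$

$$\langle g_t,\Phi_t-u\rangle-\tfrac12\mathbb E_t\|G_t\|^2=\frac{1-\lambda}2\big(\|z_t-u\|^2-\mathbb E_t\|z_{t+1}-u\|^2\big)+\frac{\lambda D_t}{1-\lambda}. \tag{5}$$

*The left side of (5) is at least $(1-\sigma)\big(\max\{E_t,H_t\}-F(u)/\beta\big)$.*

*Proof.* The identities follow by expanding squares, using

$$z_{t+1}=z_t-\frac{G_t}{1-\lambda},\qquad z_t=\Phi_t+\frac{\lambda^2}{1-\lambda}m_t .$$

By Lemma 1 with $(j,k)=(0,K)$, the left side of (5) is at least $H_t-\frac\sigma2Q_t-(1-\sigma)F(u)/\beta$. The quantity $H_t-\frac\sigma2Q_t$ is at least $(1-\sigma)E_t$ by the definition of $E$. It is at least $(1-\sigma)H_t$ because $Q_t\le2H_t$. ∎

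For $t<0$, set $\Phi_t=\Phi_0$ and $m_t=G_t=0$. Then, for all integers $t$,

$$\lambda m_t=\Phi_t-\Phi_{t-1}+G_{t-1}. \tag{6}$$

### A.2. Upper bounds

When $1-\lambda\ge C\chi$, put $\epsilon=((1-\lambda)/C)^{1/4}$. Then $\sigma\le\epsilon^3$, $1/S\le\epsilon^4$ and $\epsilon\le C^{-1/4}$. For $0\le\delta\le\epsilon^4$, write

$$\Sigma[a_t]=\sum_{t=0}^{T-1}(1+\delta)^t\,\mathbb Ea_t,\qquad Z=\epsilon^4\Sigma[E_t]+E_0 .$$

The main estimate is Lemma 4 below. It states that $\Sigma[D_t]\le O(Z)$, with a constant independent of $C$.

**Proof of Theorem 1(a).** Take $\delta=0$ and sum (5). Lemmas 3 and 4 give

$$(1-\sigma)\Sigma[E_t]\le\frac{1-\lambda}2\|\theta_0-u\|^2+\frac{TF(u)}\beta+O\Big(\frac{\Sigma[E_t]}C+\frac{E_0}{1-\lambda}\Big).$$

For large $C$, the term $\Sigma[E_t]/C$ is absorbed on the left, which proves the stated bound. With $u\in X$ we get $\sum_t\mathbb EE_t<\infty$, and (3) shows that $\lambda$ is safe. ∎

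**Proof of the first half of Theorem 1(c).** Apply Lemma 1 with $(j,k)=(0,K)$ and $u=\Phi_{t-1}-g_{i,t-1}$, and average over $i$. By Jensen's inequality,

$$\langle g_t,\Phi_t-\Phi_{t-1}\rangle\ge H_t-H_{t-1}+\tfrac12\|g_t-g_{t-1}\|^2-\tfrac\sigma2Q_t .$$

By (6), for $t\ge1$,

$$\langle g_t,\lambda m_t\rangle\ge H_t-H_{t-1}+\tfrac12\|g_{t-1}\|^2+\tfrac12\|g_t+\xi_{t-1}\|^2-\tfrac12\|\xi_{t-1}\|^2-\tfrac\sigma2Q_t. \tag{7}$$

Sum this with $\delta=0$, using $m_0=0$ and $H_{T-1}\ge\frac12\|g_{T-1}\|^2$. We obtain

$$\Sigma[D_t]\le H_0+\Sigma\big[\|\xi_t\|^2+\tfrac\sigma2Q_t\big]\le H_0+(2/S+\sigma)\Sigma[H_t].$$

Lemma 3 with $u\in X$ now bounds $\Sigma[H_t]$, and then $\Sigma[E_t]$, uniformly in $T$, provided that $1-\sigma>\frac\lambda{1-\lambda}(2/S+\sigma)$. This is the stated condition. ∎

For identical clients, $\xi_t=0$ and $Q_t=\|g_t\|^2$. Then (7) gives $\Sigma[D_t]\le H_0$, so FedACG converges for every $\lambda<1$, as claimed in Section 2.

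**Proof of the upper bounds on $1/\Gamma$ in Theorem 2.** Put $d_t=\operatorname{dist}(z_t,X)^2$, and use (5) with $u$ the projection of $z_t$ onto $X$.

For $\lambda=0$ this gives $\mathbb E_td_{t+1}\le(1-(1-\sigma)/\kappa)d_t$. Since $F\le\frac L2\operatorname{dist}(\cdot,X)^2$, we get $1/\Gamma=O(\kappa)$. This settles FedAvgM, and also FedACG when $C\chi>1$.

Otherwise take

$$1-\lambda=\max\{C\chi,\kappa^{-1/2}\},\qquad \delta=\frac1{C\kappa(1-\lambda)}\le\epsilon^4 .$$

The weighted sum of (5) gives

$$(1-\sigma)\Sigma[E_t]\le\frac{1-\lambda}2\big(d_0+\delta\Sigma[d_t]\big)+O\Big(\frac Z{1-\lambda}\Big).$$

We have $d_t\le4\kappa E_t+2\|m_t\|^2/(1-\lambda)^2$. Also, by (4),

$$2\Sigma[D_t]\ge\Big(\frac1{1+\delta}-\lambda^2\Big)\Sigma[\|m_t\|^2]\ge\frac{1-\lambda}2\Sigma[\|m_t\|^2].$$

Together with Lemma 4, these bounds give

$$\frac{(1-\lambda)\delta}2\Sigma[d_t]\le\frac2C\Sigma[E_t]+O\Big(\frac Z{1-\lambda}\Big).$$

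Absorbing terms as before shows that $\Sigma[E_t]$ is bounded uniformly in $T$. By (3), $\Gamma\ge\delta/(1+\delta)$, and $1/\delta=O(\sqrt\kappa+\chi\kappa)$. ∎

**Lemma 4 (energy supplied to the momentum).** *If $C$ is sufficiently large, $1-\lambda\ge C\chi$ and $0\le\delta\le\epsilon^4$, then $\Sigma[D_t]\le O(Z)$, with a constant independent of $C$.*

*Proof.* Let $J=\lceil1/\epsilon\rceil$. If $a_t\ge0$ is constant for $t<0$, then for $1\le l\le J$,

$$\Sigma[a_{t-l}]\le(1+2l\delta)\Sigma[a_t]+2l\,a_{-1},\qquad\text{and}\qquad 2l\delta\le1. \tag{8}$$

*Splitting the update.* Since $r\ge1/2$, there is $j\ge1$ with $\epsilon/2<r^j\le\epsilon$. Then $j<K$ and $\rho=r^{K-j}\le2\epsilon^2$. Put

$$v_t=v^{j,K}(\Phi_t),\qquad w_t=v^{0,j}(\Phi_t),\qquad p_t=\nabla E(\Phi_t).$$

By definition,

$$g_t=(1-\rho)v_t+\rho(1-r^j)w_t. \tag{9}$$

Write $\mathsf P=\Sigma[\|p_t\|^2]$ and $\mathsf G=\Sigma[\|G_t\|^2]$. For $t\ge0$,

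$$\mathbb E_t\|G_t-p_t\|^2\le(2\sigma^2+8/S)E_t=O(\epsilon^4)E_t .$$

Hence $\mathsf G\le1.1\,\mathsf P+O(Z)$.

*The late steps.* Here $r^{j+K}\le\epsilon^4$. Let $\tilde E_t=E_t-\frac12\|p_t\|^2$, which lies in $[0,E_t]$. By (6) and Lemma 2 with $x'=\Phi_{t-1}$,

$$\begin{aligned}\langle v_t,\lambda m_t\rangle&\ge E_t-E_{t-1}+\tfrac12\|v_t\|^2+\tfrac12\|p_{t-1}\|^2+\langle v_t,G_{t-1}-p_{t-1}\rangle-16\epsilon^4E_t\\&\ge\tilde E_t-\tilde E_{t-1}+\tfrac12\|p_t\|^2+\tfrac14\|v_t\|^2-\|G_{t-1}-p_{t-1}\|^2-16\epsilon^4E_t .\end{aligned}$$

Moreover $\|v_t\|^2\ge\frac45\|p_t\|^2-4\|v_t-p_t\|^2$, and $\|v_t-p_t\|^2\le32\epsilon^6E_t$. Summing with the help of (8) gives

$$\Sigma[\langle v_t,\lambda m_t\rangle]\ge0.7\,\mathsf P-O(Z). \tag{10}$$

*The early steps.* We claim that

$$\rho(1-r^j)\,\Sigma[\langle w_t,\lambda m_t\rangle]\ge-0.01\,\mathsf G-O(\epsilon^2\mathsf P+Z). \tag{11}$$

This is trivial for $\lambda=0$. For $\lambda>0$, put $\Lambda=\sum_{l=0}^{J-1}\lambda^{-l}\ge J$. Unrolling the momentum recursion gives

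$$\lambda m_{t-l}=\lambda^{-l}\Big(\lambda m_t+\sum_{h=1}^l\lambda^hG_{t-h}\Big).$$

Summing (6) over $J$ rounds therefore yields

$$\Phi_t-\Phi_{t-J}=\Lambda\lambda m_t+\sum_{h=1}^J\Big(\sum_{l=h}^{J-1}\lambda^{h-l}-1\Big)G_{t-h}.$$

Each coefficient in parentheses has absolute value at most $\Lambda$. By Lemma 2 with $x'=\Phi_{t-J}$,

$$\langle w_t,\lambda m_t\rangle\ge\frac{E_t-E_{t-J}-16\epsilon E_t}\Lambda-\|w_t\|\sum_{h=1}^J\|G_{t-h}\| .$$

By (8), the weighted sum of the first term is at least $-O(\epsilon^2\Sigma[E_t]+E_0)$. Lemma 2 also gives $\Sigma[\|w_t\|^2]=O(\mathsf P+\epsilon^2\Sigma[E_t])$. By Cauchy–Schwarz and (8), the weighted sum of the subtracted term is at most

$$O(\epsilon^{-1})\sqrt{(\mathsf P+\epsilon^2\Sigma[E_t])\,\mathsf G}.$$

Multiplying by $\rho(1-r^j)\le2\epsilon^2$ gives the lower bound $-O\big(Z+\sqrt{(\epsilon^2\mathsf P+Z)\mathsf G}\big)$. Young's inequality proves (11).

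Finally, (9)–(11) give

$$\Sigma[D_t]\le0.51\,\mathsf G-\big(0.7-O(\epsilon^2)\big)\mathsf P+O(Z)\le-\big(0.13-O(\epsilon^2)\big)\mathsf P+O(Z).$$

The first term on the right is nonpositive for large $C$. ∎

## B. Non-convergence

### B.1. Preliminary lemmas

Put $b=\eta\beta$ and $\tau=1+r+\dots+r^{K-1}$, so that $1\le\tau\le1/b$. To a finite convex function $\varphi$ we associate the loss

$$f(y)=L\min_u\{\varphi(u)+\tfrac12\|y-u\|^2\}.$$

It is convex and $L$-smooth, and has the same minimizers as $\varphi$.

Given vectors $a_0,\dots,a_{K-1}$, set

$$s_{-1}=0,\qquad s_k=rs_{k-1}+a_k,\qquad u_k=x-s_k .$$

Call $(a_k)$ a *certificate at $x$* if $a_k\in\partial\varphi(u_k)$ for all $k$.

**Lemma 5 (certificates).** *If $(a_k)$ is a certificate at $x$, then $g(x)=rs_{K-1}$. It remains a certificate for every convex $\hat\varphi\ge\varphi$ that equals $\varphi$ at the points $u_k$.*

*Proof.* We have $\nabla f(y)=La$ exactly when $a\in\partial\varphi(y-a)$. Suppose $y_k=x-rs_{k-1}$, as is true for $k=0$. Then $y_k-a_k=u_k$, so $\nabla f(y_k)=La_k$. Since $\eta L=r$, (1) gives $y_{k+1}=x-rs_k$. The second claim follows from the definition of a subgradient. ∎

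**Lemma 6 (starting with zero momentum).** *Let $\lambda\ge2/3$ and $N=S$. Let $\varphi_i\ge0$ be convex on $\mathbb R^d$, with $\varphi_i(0)=0$. Suppose that the FedACG or FedAvgM recursion has a periodic orbit $(\theta_t,m_t)$ with $\theta_t\ne0$, given by certificates. Suppose also that, for some $0<\mu\le1/(10\tau)$, at least two thirds of the clients satisfy $\varphi_i(u)\ge\frac\mu2\|u\|^2$ at all their certificate points.*

*Then the same method, started with $m_0=0$, fails on a consistent problem in $\mathbb R^{d+1}$ with condition number at most $8/(\tau\mu)$.*

*Proof.* Let $\mu_i=\mu$ for those clients and $\mu_i=0$ for the others. For $q\in\mathbb R^d$ and $Y>0$, define

$$\hat\varphi_i(u,v)=\max\Big\{\varphi_i(u),\ \frac{\mu_i}2\big(\|u\|^2+v_+^2\big),\ \langle q,u\rangle+Yv\Big\}.$$

The common zero set is $X=\{0\}\times(-\infty,0]$. The Moreau envelope of $\frac h2\operatorname{dist}(\cdot,X)^2$ is $\frac h{2(1+h)}\operatorname{dist}(\cdot,X)^2$. Applying this twice, with $L/\beta\ge\tau/2$, gives $E\ge\frac{\tau\mu}{15}\operatorname{dist}(\cdot,X)^2$. This bounds the condition number.

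We now prescribe a trajectory and then verify it. In rounds $0,1,2$, use the constant certificate $a_k=(q,Y)$, whose displacement is $\hat g=r\tau(q,Y)$. Then $m_3=-(1+\lambda+\lambda^2)\hat g$. Choose $q$ and the first $d$ coordinates of $\theta_0$ so that $(\theta_3,m_3)$ projects onto a state of the orbit. These choices do not depend on $Y$. From round 3 on, use the orbit's certificates with a zero appended.

In rounds $t\le2$, the certificate points lie on the segment from $\Phi_t$ to $\Phi_t-2\hat g$. For both methods, $\Phi_2-\Phi_3$ is a multiple of $\hat g$ with coefficient at least $1+\lambda+\lambda^2\ge19/9$.

Choose the last coordinate of $\theta_0$ so that the last coordinate of $\Phi_2$ is $\frac{37}{18}r\tau Y$. The last coordinate $v$ of every certificate point then satisfies

$$\frac{r\tau Y}{18}\le v\le10\tau Y\quad(t\le2),\qquad v\le-\frac{r\tau Y}{18}\quad(t\ge3).$$

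The other coordinates range over a finite set independent of $Y$. For large $Y$, the linear piece is therefore maximal in the first three rounds, since $\mu v^2/2\le Yv/2$. In all later rounds $\varphi_i$ is maximal. Lemma 5 verifies the trajectory, which stays a positive distance from $X$. ∎

### B.2. Lower bounds

**Proof of Proposition 1.** Take $f_1(x)=Lx^2/2$, $f_i=0$ for $i>1$, and $\theta_0=1$. The first client returns $rx$ on receiving $x$. With $a=r/N$, we have

$$E(x)=\frac{ax^2}2,\qquad g_t=a\Phi_t,\qquad \mathbb E_tG_t^2=\frac{ar}S\Phi_t^2 .$$

Suppose that $\mathbb E\theta_t^2\to0$. The second moments of $(\theta_t,\theta_{t-1})$ obey a fixed linear recursion, so they decay geometrically. Thus $\mathsf G=\sum_t\mathbb EG_t^2$ and $\mathsf M=\sum_t\mathbb Em_t^2$ are finite.

Since $2\theta_tm_t=\theta_t^2-\theta_{t-1}^2+m_t^2$, we have $\sum_t\mathbb E[g_t\lambda m_t]\le\frac32a\mathsf M$. Summing (4) gives $\mathsf G\le(1-\lambda^2+3a)\mathsf M$. Summing (5) with $u=0$ gives

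$$\frac Sr\mathsf G=\frac{1-\lambda}2+\frac{\mathsf G}2+\frac{\lambda(1+\lambda)}2\mathsf M>\frac{\mathsf G}2\cdot\frac{1+\lambda+3a}{1-\lambda^2+3a}\ge\frac{\mathsf G}{2(1-\lambda+3a)} .$$

Hence $1-\lambda>r/(2S)-3r/N$, a contradiction. ∎

**Proof of Proposition 2.** For a large absolute integer $M_0$, set

$$n=\lceil\sigma^{-1/3}\rceil,\qquad M=M_0n^2,\qquad R=2M,\qquad \omega=\frac{2\pi}M,\qquad \zeta=e^{i\omega}.$$

Choose $c_1$ small enough that the hypothesis implies $1-\lambda\le\omega^2$.

In the complex plane, the motion $\theta_t=\zeta^t\theta_0$ has

$$\Phi_t=\big((1+\lambda)\bar\zeta-\lambda\bar\zeta^2\big)\theta_{t+1}.$$

Since (2) says that $\theta_{t+1}=\Phi_t-G_t$, this motion is an orbit of FedACG exactly when $G_t=\gamma_0\Phi_t$, where

$$\gamma_0=1-\frac1{(1+\lambda)\bar\zeta-\lambda\bar\zeta^2}=\omega^2-i\omega(\omega^2+1-\lambda)+O(\omega^4).$$

Let $S'=2\lfloor S/2\rfloor$ and $\gamma=\gamma_0S/S'$. Since $1\le S/S'\le3/2$, for large $M_0$ we have

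$$\tfrac12\omega^2\le\operatorname{Re}\gamma\le2\omega^2,\qquad|\operatorname{Im}\gamma|\le4\omega^3. \tag{12}$$

Take $\varphi$ on $\mathbb C\times\mathbb C\times\mathbb R$ from Lemma 7 below. Give $\varphi$ to $S'/2$ clients, and give $\varphi(u^{(1)},-u^{(2)},-u^{(3)})$ to another $S'/2$. If a client remains, give it the zero function.

At $\Phi_t=(\zeta^tR,0,0)$, the last two components of the updates cancel, and their average is $\gamma_0\Phi_t$. We thus have a periodic orbit. Lemma 6 applies with $\mu=1/(2\tau R^2)$ and gives condition number $O(R^2)=O(\sigma^{-4/3})$. ∎

**Proof of Proposition 3.** Let $\zeta=e^{i\pi/6}$. The motion $\theta_t=\zeta^t$ is an orbit of FedAvgM if $G_t=\gamma\theta_t$, where $\gamma=1+\lambda-\zeta-\lambda\bar\zeta$. For $\lambda\ge0.95$,

$$\operatorname{Re}\gamma\ge0.26,\qquad|\operatorname{Im}\gamma|\le0.025,\qquad|\gamma|^2\le0.073 .$$

Put $a=\gamma/(r\tau)$, and give every client the norm $\varphi(u)=\max_l\langle\zeta^la,u\rangle$ on $\mathbb C$.

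At $x=1$, the constant sequence $a_k=a$ has points $u_k=1-h_k\gamma$ with $0\le h_k\le2$. The number $u_k\bar\gamma=\bar\gamma-h_k|\gamma|^2$ has real part at least $0.11$ and imaginary part of size at most $0.025$. Its argument therefore has size less than $\pi/12$, and the maximum defining $\varphi(u_k)$ is attained at $l=0$. So $(a_k)$ is a certificate and $g(1)=\gamma$. Rotation gives the whole orbit.

Finally, $|u_k|\le1$ and $\varphi(u_k)\ge0.11/\tau$. Apply Lemma 6 with $\mu=1/(10\tau)$. ∎

**Proof of Theorem 1(b) and the second half of (c).** Take $c=\min\{1/16,c_1/2\}$. If $1/S\ge\sigma^{4/3}$, use Proposition 1 with $N=12S$. Otherwise $S\ge2$, and Proposition 2 applies. For (c), take $N$ large in Proposition 1. ∎

**Proof of the lower bounds on $1/\Gamma$ in Theorem 2.** Give every client the loss $\beta x^2/(2(\kappa-1))$. It is $L$-smooth because $\kappa\ge2$ and $\beta\le L$. The condition number is $\kappa$, and $g_i(x)=ax$ with $0<a\le1/\kappa$.

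For either method, $\theta_t$ obeys a second-order linear recurrence whose characteristic roots satisfy

$$(1-w_1)(1-w_2)=a,\qquad(1-w_1)+(1-w_2)\ge1-\lambda .$$

The root closer to one is thus within $\min\{\sqrt a,\,2a/(1-\lambda)\}$ of one. The initial state $(\theta_0,\theta_{-1})=(1,1)$ is not an eigenvector, so $\limsup|\theta_t|^{1/t}$ equals the spectral radius. The rate in the definition of $\Gamma$ is therefore at most

$$\min\Big\{\frac2{\sqrt\kappa},\ \frac4{\kappa(1-\lambda)}\Big\}.$$

For FedACG, the first bound suffices when $\chi\kappa=O(1)$. When $\chi\kappa$ exceeds a large constant, Theorem 1(b) shows that a positive guaranteed rate requires $1-\lambda>c\chi$. The second bound then gives $\Gamma=O(1/(\chi\kappa))$.

For FedAvgM and large $\kappa$, Proposition 3 forces $1-\lambda>0.05$, so $\Gamma=O(1/\kappa)$. For bounded $\kappa$ this is trivial. ∎

It remains to build the client used in Proposition 2. Its loss couples the server's plane to a second plane that rotates $n$ times faster. A real coordinate decreases during local training and selects which piece of the loss is active.

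**Lemma 7 (a client that exerts a torque).** *Let $M_0$ be sufficiently large, let $n,M,R,\omega,\zeta$ be as in the proof of Proposition 2, and let $\gamma$ satisfy (12). There is a convex $\varphi\ge0$ on $\mathbb C\times\mathbb C\times\mathbb R$, with $\varphi(0)=0$, that is invariant under*

$$U(u^{(1)},u^{(2)},u^{(3)})=(\zeta u^{(1)},\zeta^nu^{(2)},u^{(3)})$$

*and has a certificate at $x=(R,0,0)$ satisfying*

$$rs_{K-1}^{(1)}=\gamma R,\qquad\|u_k\|\le2R,\qquad\varphi(u_k)\ge1/\tau .$$

*Proof.* *Step 1: the certificate.* Put $\nu=4n^2/R=2/M_0$. With real numbers $\alpha,e_1,e_2$ to be chosen, set

$$a_0=\big(\alpha+\nu,\ \tfrac1{100},\ 1\big),\qquad a_1=\big(\alpha+\nu+ie_1,\ ie_2,\ \tfrac78\big),$$

$$a_k=a_*=\big(\alpha,\ 0,\ b(r+\tfrac78)+\tfrac1{16\tau}\big)\quad(k\ge2).$$

Define $\alpha$ and $e_1$ by the required identity

$$rs^{(1)}_{K-1}=r\tau\alpha+(r^K+r^{K-1})\nu+ir^{K-1}e_1=\gamma R,$$

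and put

$$e_2=\frac{100\,e_1\big(R-r(\alpha+\nu)\big)}{nr}.$$

We have $R\omega^2=16\pi^2/R$ and $(r^K+r^{K-1})\nu\le12\sigma n^2/R\le48/R$. By (12) and $\sigma\ge n^{-3}$,

$$\frac{30}R\le\tau\alpha\le\frac{632}R,\qquad|e_1|=O\Big(\frac{n^3}{R^2}\Big),\qquad|e_2|=O\Big(\frac{n^2}R\Big).$$

Choose $M_0$ so that $\tau\alpha$, $\nu$, $|e_1|$ and $|e_2|$ are all at most $10^{-3}$.

Let a prime denote the first two components. Then $\|a_j'\|\le0.011$ for $j\in\{0,1,*\}$, and $\|s_1'\|\le0.013$. The increments of $s_k$ are

$$s_1-s_0=a_1-ba_0,\qquad s_k-s_{k-1}=r^{k-2}(a_*-bs_1)\quad(k\ge2).$$

The vector $a_1-ba_0$ has third component at least $3/8$. The vector $a_*-bs_1$ has third component $1/(16\tau)$, and its primed part has norm at most $0.014/\tau$. Consequently,

$$s_k^{(3)}-s_{k-1}^{(3)}\ge\|s_k'-s_{k-1}'\|,\qquad\|s_k'\|\le0.03,\qquad\|s_k\|\le2. \tag{13}$$

In particular, $\|u_k\|\le2R$.

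*Step 2: rotations.* For $j\in\{0,1,*\}$, put $h_j(u)=\max_l\langle U^la_j,u\rangle$. We claim that $l=0$ attains the maximum in $h_0(u_0)$, in $h_1(u_1)$, and in every $h_*(u_k)$.

For $h_*$, this holds because $\alpha>0$ and, by (13), $|\arg u_k^{(1)}|\le\pi/M$.

For $j=0,1$, we must maximize $\operatorname{Re}(A_1e^{i\phi}+A_2e^{in\phi})$, where

$$A_1=a_j^{(1)}\overline{u_j^{(1)}},\qquad A_2=a_j^{(2)}\overline{u_j^{(2)}}.$$

In both cases $\operatorname{Re}A_1\ge3n^2$ and $|A_2|\le1$. The number $A_1+nA_2$ is real. This is clear for $j=0$, and for $j=1$ its imaginary part is

$$e_1\big(R-r(\alpha+\nu)\big)-\frac{nre_2}{100}=0 .$$

Now use

$$|e^{in\phi}-1-n(e^{i\phi}-1)|\le\binom n2|e^{i\phi}-1|^2=n(n-1)(1-\cos\phi).$$

It gives

$$\operatorname{Re}\big(A_1(e^{i\phi}-1)+A_2(e^{in\phi}-1)\big)\le-(1-\cos\phi)\big(\operatorname{Re}A_1-n^2|A_2|\big)\le0,$$

which proves the claim.

*Step 3: assembling the function.* Define

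$$B_1=(h_1-h_*)(u_1),\qquad B_0=B_1+(h_0-h_1)(u_0),$$

$$\varphi=\max\{0,\ h_0-B_0,\ h_1-B_1,\ h_*\}.$$

This function is convex, nonnegative and $U$-invariant.

Each $h_j(u)$ is $a_j^{(3)}u^{(3)}$ plus a $0.011$-Lipschitz function of $u'$. The three slopes $a_j^{(3)}$ are $1$, $7/8$ and at most $3/4$. By (13), both $h_0-h_1$ and $h_1-h_*$ decrease along $u_0,u_1,\dots$. Among the three nonzero pieces, $h_0-B_0$ is therefore maximal at $u_0$, $h_1-B_1$ is maximal at $u_1$, and $h_*$ is maximal at $u_k$ for $k\ge2$.

Since $\tau a_*^{(3)}\le2$, we also have, for every $k$,

$$h_*(u_k)\ge\alpha(R-1)-2a_*^{(3)}\ge\frac{29-4}\tau\ge\frac1\tau .$$

Together with Step 2, this gives $a_k\in\partial\varphi(u_k)$ and $\varphi(u_k)\ge1/\tau$.

Finally, the same monotonicity and Step 2 give, for $j=0,1$,

$$B_j\ge(h_j-h_*)(u_1)\ge\langle a_j-a_*,\,x-s_1\rangle\ge\nu R-3>0 .$$

Hence $\varphi(0)=0$. ∎
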